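\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{SART Can Diverge: Consensus of Learning Rates\\ in Tomographic Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The simultaneous algebraic reconstruction technique (SART), introduced by Andersen and Kak in 1984, is a standard iterative method in computed tomography. It processes one view at a time and divides the correction to each pixel by the total weight of that pixel in the current view. The known convergence theorems concern variants in which this divisor is the same for all views. Convergence of SART itself has remained open, even for noiseless data. In this paper, we answer the question in the negative, using a mechanism found in federated learning: adaptive learning rates that differ between nodes can destroy convergence. On every $n\times n$ grid with $n\ge 3$ odd, we give a parallel-beam scan with four equally spaced angles on which SART diverges exponentially, for every constant stepsize in $(0,2)$ and every order of the views. We also characterize the divisors that are always safe, and prove convergence under a sharp condition that trades their disagreement against the conditioning of the system.
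\end{abstract}

\textbf{Keywords:} Computed Tomography, SART, Ordered Subsets, Adaptive Learning Rates, Divergence

\section{Introduction}

Computed tomography recovers an image from its integrals along rays. After discretization, this is a large linear system with nonnegative coefficients. Its equations come in groups called \textit{views}, one for each position of the scanner. The simultaneous algebraic reconstruction technique (SART) of \citet{andersen1984} corrects the image after each view. It is a textbook method~\citep{kak1988}, and it has an ordered-subset form, OS-SART, in which several views are handled together~\citep{wang2004}.

A defining feature of SART is its normalization. The correction to a pixel is divided by the total weight of the rays that cross it \textit{in the current view}. Convergence has been proved when all views are processed at once, and when a suitable common divisor is used for every view~\citep{censor2002,jiang2003a,jiang2003b}. These results are often quoted as the convergence of SART, but they do not cover divisors that change with the view. \citet{aly2016} point out that the original method still has no convergence proof. To our knowledge, neither a proof nor a counterexample has appeared since.

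A similar normalization arises in federated learning. \citet{chen2021} showed that if each node runs AMSGrad with its own coordinate-wise learning rates, then the averaged model can move away from the only stationary point, however small the stepsize. They traced the failure to the non-consensus of the learning rates and removed it by sharing one rate vector among the nodes. If views are regarded as nodes, SART is a gradient method with node-specific, coordinate-wise learning rates. This leads us to look for the same failure in tomography.

\vspace{0.1in}
\noindent\textbf{Our contributions.} We show that SART can diverge on exact data from a parallel-beam scan. The example exists for every odd grid size $n\ge3$, and neither a small stepsize nor a different order of the views repairs it (Theorem~\ref{thm:main}). Divergence also occurs on large grids with one fixed detector whose rays are less than a pixel apart (Theorem~\ref{thm:fine}). We then prove that a family of divisors guarantees convergence on all systems that produce it if and only if the divisors are proportional (Theorem~\ref{thm:iff}). Finally, we prove that SART converges linearly with a suitable stepsize when $\rho+\sigma>1$, where $\rho$ measures the agreement of the divisors and $\sigma$ measures the conditioning. No weaker condition on $(\rho,\sigma)\in(0,1)^2$ suffices (Theorem~\ref{thm:rate}).

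\section{Related Work}

\textbf{Block-iterative reconstruction.} \citet{censor2002} and \citet{jiang2003a} proved convergence of the fully simultaneous version of SART. The block-iterative theorems of \citet{censor2002} and \citet{jiang2003b} allow the weights of the rays to vary with the block, but measure progress in one norm on the image. The same is true of the later analysis of constrained methods by \citet{mirzapour2021}. \citet{censor2008} obtain a common pixel scaling for a related method by maximizing over the blocks. Another line of work studies backprojectors that differ from the transpose of the projector, where an eigenvalue with negative real part is known to prevent convergence~\citep{zeng2000,elfving2018,dong2019}. \citet{lorenz2018} give spectral conditions for the randomized Kaczmarz method in that setting. Our examples use the exact transpose, so the normalization is the only source of mismatch.

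\vspace{0.1in}
\noindent\textbf{Consensus of adaptive learning rates.} In the counterexample of \citet{chen2021}, one node has a steep loss and two have shallow losses that pull the other way. Local normalization erases the magnitudes, and the two outvote the one. Our construction takes this idea from them. Their example is one-dimensional and relies on conflicting local objectives. Here all the losses are convex quadratics with a common minimizer, and the matrices must come from a scan, so a different proof is needed. Its last step is the classical energy argument for relaxation methods~\citep{reich1949,ostrowski1954}.

\section{Reconstruction with View-Dependent Learning Rates}

This section states the problem and writes SART as a gradient method.

\vspace{0.08in}
\noindent\textbf{Notation.} There are $d$ pixels and $N$ views, and $x_t$ is the image at iteration $t$. Division and maximum of vectors are taken entrywise, $\odot$ is the entrywise product, and $\one$ is the all-ones vector. We write $\|x\|_V^2=x^\top Vx$ and $\avg_i=\frac1N\sum_{i=1}^N$.

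\subsection{The Reconstruction Problem}

We wish to solve
\[
A_ix=y_i,\qquad i=1,\dots,N,
\]
where each row of $A_i$ lists the weights of the pixels in one ray of view $i$. The stacked system is $Ax=y$.

\vspace{0.08in}
\noindent\textbf{Assumptions:}

\textbf{A1:} Nonnegative weights, $A_i\ge0$ entrywise and $A_i$ has no zero row.

\textbf{A2:} Full coverage, the vector of column sums $v_i=A_i^\top\one$ is strictly positive.

\textbf{A3:} Exact data, $y=Ax^*$ for some image $x^*$.

\vspace{0.08in}
All systems in this paper satisfy A1--A3. In particular, none of the failures below is due to noise or to pixels that a view misses.

\subsection{SART}

Let $V_i=\diag(v_i)$, $W_i=\diag(A_i\one)$ and $f_i(x)=\frac12\|A_ix-y_i\|^2_{W_i^{-1}}$. SART takes a gradient step on $f_i$ with the coordinate-wise learning rates $\alpha/v_i$ (Algorithm~\ref{alg:sart}). OS-SART is the same algorithm with larger blocks.

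\begin{algorithm}[h]
\caption{SART (with $N$ views), iteration $t$}\label{alg:sart}
\begin{algorithmic}[1]
\STATE \textbf{Input:} stepsize $\alpha$, image $x_t$, view $i$
\STATE $\nabla f_i(x_t)\leftarrow A_i^\top W_i^{-1}(A_ix_t-y_i)$
\STATE $x_{t+1}\leftarrow x_t-\alpha\,\nabla f_i(x_t)/v_i$
\end{algorithmic}
\end{algorithm}

A \textit{sweep} consists of $N$ iterations with a common stepsize that visit each view once. In \textit{randomized} SART, the views are instead drawn independently and uniformly.

Put $H_i=A_i^\top W_i^{-1}A_i$ and $E_i=V_i^{-1}H_i$. The error $e_t=x_t-x^*$ obeys
\[
e_{t+1}=(I-\alpha E_i)e_t .
\]
We call the product of these factors over a sweep the \textit{sweep matrix}. Each $E_i$ is entrywise nonnegative and satisfies $E_i\one=\one$. Applying the Cauchy--Schwarz inequality to each ray gives $0\preceq H_i\preceq V_i$. Consequently,
\begin{equation}\label{eq:psd}
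H_iV^{-1}H_i\preceq H_i\qquad\text{whenever } V\succeq V_i .
\end{equation}
For a fixed schedule of views and stepsizes, the initial errors with bounded orbits form a linear subspace. Hence, if one orbit is unbounded, then from any given $x_0$ the iterates are unbounded for Lebesgue-almost every image $x^*$.

\section{Consensus of learning rates in SART}

By~\eqref{eq:psd}, a step with $\alpha\in(0,2)$ does not increase $\|e_t\|_{V_i}$. However, this norm changes with the view. In this section, we show that the change can cause divergence, and that sharing the learning rates prevents it.

\subsection{Divergence of SART}

Let $n=2K+1$. The pixels are the unit squares centered at the integer points $(p,q)$ with $|p|,|q|\le K$. For $a,b>0$, the \textit{$(a,b)$-scan} has four parallel-beam views, with rays
\[
\text{view 1: } X=la,\qquad \text{view 2: } Y=la,\qquad \text{view 3: } X+Y=lb,\qquad \text{view 4: } X-Y=lb,
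\]
for $l\in\mathbb Z$. Rays that miss the grid are discarded. The weight of a pixel in a ray is the length of their intersection. The rays are $a$ apart in views 1 and 2, and $b/\sqrt2$ apart in views 3 and 4.

The pixels with $p+q=k$ form \textit{diagonal $k$}, which has $m_k=n-|k|$ elements. The line $X+Y=c$ meets each of them in a segment of length
\begin{equation}\label{eq:hat}
\sqrt2\,\max(1-|c-k|,\,0).
\end{equation}
Thus $E_3e$ depends only on the sums of $e$ over the diagonals. For $a=1$, the interpolating projector of \citet{joseph1982}, with zeros outside the grid, gives the same matrix $A$.

\begin{theorem}\label{thm:main}
Let $n=2K+1\ge3$ and $2-\frac1{4K}\le b<2$. For the $(1,b)$-scan, there are a strictly positive image $x^*$ and a constant $c_0>0$ with the following property. Start SART at $x_0=0$, and in sweep $s$ use any order of the views and any stepsize $\alpha_s\in(0,2)$. Then, after $T$ sweeps,
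\[
\|Ax_{4T}-y\|^2\ \ge\ c_0\prod_{s=1}^T\Big(1+\frac{\alpha_s(2-\alpha_s)}{3000\,n}\Big).
\]
For each such schedule with $\sum_s\alpha_s(2-\alpha_s)=\infty$ and each starting point, the iterates are unbounded for almost every image.
\end{theorem}

\noindent\textbf{Proof:} We first describe the matrices $E_i$. The matrix $E_1$ averages over $q$, and $E_2$ averages over $p$. In view 3, ray $0$ meets only diagonal $0$. For $1\le l\le K$, ray $l$ has weight $\sqrt2\,\omega_l$ on diagonal $2l$ and weight $\sqrt2(1-\omega_l)$ on diagonal $2l-1$, where
\[
\omega_l=1-l(2-b)\in[3/4,1).
\]
The rays with $l>K$ miss the grid, and those with $l<0$ are symmetric. So each pixel lies on exactly one ray, and $E_3$ replaces its value by the weighted mean along that ray. View 4 is the mirror image of view 3 under $q\mapsto-q$. In particular, $E_i^2=E_i$ for all $i$.

\vspace{0.05in}
\textit{Step 1: an amplified profile.} For an odd function $g$ on $\{-K,\dots,K\}$, let $u_g(p,q)=g(p)+g(q)$. The mean of $u_g$ on diagonal $k$ is an odd function of $k$, given by
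\begin{equation}\label{eq:phi}
\phi(k)=\frac2{m_k}\sum_{p=k-K}^Kg(p),\qquad 0\le k\le 2K .
\end{equation}
We have $E_3u_g=\psi(p+q)$, where $\psi$ is odd and
\[
\psi(2l-1)=\psi(2l)=\frac{(1-\omega_l)m_{2l-1}\phi(2l-1)+\omega_lm_{2l}\phi(2l)}{w_l},
\qquad w_l=(1-\omega_l)m_{2l-1}+\omega_lm_{2l}\le n .
\]
Define the linear map $M$ by $(Mg)(p)=\frac1n\sum_q\psi(p+q)$, so that $E_1E_3u_g=(Mg)(p)$.

Suppose that $g$ is nondecreasing. For $0\le k<2K$, equation~\eqref{eq:phi} gives
\[
S_k:=m_km_{k+1}\big(\phi(k+1)-\phi(k)\big)=2\sum_{p>k-K}\big(g(p)-g(k-K)\big)\ge0 .
\]
Hence $\phi$, $\psi$ and $Mg$ are odd and nondecreasing. Also, $S_k\ge S:=2\sum_{p>0}g(p)$ for $k\le K$. Let $J(g)=2n\sum_pp\,g(p)$, which is at most $2nKS$. Summing over the diagonals, we find
\[
J(g)=\sum_{p,q}(p+q)u_g(p,q)=\sum_kk\,m_k\phi(k),\qquad
J(Mg)=\sum_{p,q}2p\,\psi(p+q)=\sum_kk\,m_k\psi(k).
\]
Subtracting these expressions yields
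\begin{equation}\label{eq:gain}
J(Mg)-J(g)=2\sum_{l=1}^K\frac{S_{2l-1}}{w_l}\Big[(2l-1)\omega_l-2l(1-\omega_l)\Big].
\end{equation}
Since $\omega_l\ge3/4$, the bracket is at least $(2l-1)/4$. The odd numbers up to $K$ add up to at least $K^2/4$. Keeping only the terms with $2l-1\le K$ and using $K\ge n/3$, we obtain
\[
J(Mg)-J(g)\ge\frac{SK^2}{8n}\ge\frac{K}{16n^2}J(g)\ge\frac{J(g)}{48n}.
\]
The odd nondecreasing functions with $J(g)=1$ form a nonempty compact convex set, which $g\mapsto Mg/J(Mg)$ maps continuously into itself. By Brouwer's theorem, there is an odd $g\ne0$ with
\[
Mg=\nu g,\qquad \nu\ge1+\frac1{48n}.
\]
Moreover $\nu\le2$, because the $E_i$ do not increase the maximum norm.

\vspace{0.05in}
\textit{Step 2: an invariant subspace.} Let $\gamma=\sqrt{\nu/2}\le1$, and define the images
\[
z_1=g(p),\qquad z_2=g(q),\qquad z_3=E_3z_1/\gamma,\qquad z_4=E_4z_1/\gamma .
\]
The images $z_1$ and $z_2$ have the same diagonal sums, so $E_3z_1=E_3z_2=\gamma z_3$. From $Mg=\nu g$ we get $E_1z_3=\gamma z_1$, and exchanging $p$ and $q$ gives $E_2z_3=\gamma z_2$. The reflection $q\mapsto-q$ fixes $z_1$, negates $z_2$ and exchanges $z_3$ with $z_4$, which gives the corresponding identities for view 4. Since $z_1,\dots,z_4$ are odd functions of $p$, $q$, $p+q$ and $p-q$ respectively, we also have $E_1z_2=E_2z_1=E_3z_4=E_4z_3=0$. Altogether,
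\[
E_iz_j=G_{ij}z_i,\qquad
G=\begin{pmatrix}1&0&\gamma&\gamma\\0&1&\gamma&-\gamma\\ \gamma&\gamma&1&0\\ \gamma&-\gamma&0&1\end{pmatrix}.
\]
The eigenvalues of $G$ are $1\pm\sqrt\nu$, so $G$ is invertible and indefinite. Every $z_i$ is nonzero. If $e=\sum_jc_jz_j$ satisfies $Ae=0$, then $(Gc)_iz_i=E_ie=0$ for all $i$, and so $c=0$. Thus the $z_i$ are independent, and $A$ is injective on their span $Z$.

\vspace{0.05in}
\textit{Step 3: growth.} On $Z$, a step at view $i$ subtracts $\alpha(Gc)_i$ from $c_i$. This increases $\Phi(c)=-c^\top Gc$ by exactly $\alpha(2-\alpha)(Gc)_i^2$.

Consider a sweep that starts at $c$, and let $r_i$ be the value of $(Gc)_i$ at the moment view $i$ is visited. Then $Gc=(I+\alpha L)r$, where $L_{ij}=G_{ij}$ if $j$ is visited before $i$, and $L_{ij}=0$ otherwise. The matrix $L$ has four nonzero entries, each equal to $\pm\gamma$, so $\|I+\alpha L\|\le5$. Diagonalizing $G$ shows that $\|Gc\|^2\ge(\sqrt\nu-1)\Phi(c)$, and we have $\sqrt\nu-1\ge1/(120n)$. Therefore, if $\Phi(c)>0$, the sweep increases $\Phi$ by
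\[
\alpha(2-\alpha)\|r\|^2\ge\frac{\alpha(2-\alpha)}{3000\,n}\,\Phi(c).
\]

Choose $z\in Z$ with $\Phi>0$, and let $x^*=\beta\one-z$ with $\beta>\|z\|_\infty$. Then $e_0=z-\beta\one$, and every $e_t$ is the sum of a constant image and an element $\sum_jc_jz_j$ of $Z$ that evolves as above. The reflection through the origin permutes the rays, fixes constant images and negates $Z$. So $A$ maps the two parts to orthogonal vectors. Since $A$ is injective on $Z$, the quantity $\|Ae_t\|^2$ is at least a fixed positive multiple of $\Phi(c)$. This proves the bound, and the last claim follows from the remark that ends Section~3.\hfill$\square$

\vspace{0.1in}
Equation~\eqref{eq:gain} locates the cause. The residual of an oblique ray is determined mostly by its outer diagonal, but the normalization applies the same correction to both of its diagonals. Views 1 and 2 then count all these pixels equally.

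In Theorem~\ref{thm:main}, each view has $n$ rays spread across the shadow of the grid, so the oblique rays are more than a pixel apart. The next result shows that divergence also occurs with a single, finer detector. Its ray spacing is about $0.94$ pixels in all four views.

\begin{theorem}\label{thm:fine}
For every sufficiently large $n\equiv1\pmod4$, let $b=\frac43-\frac1{5n}$ and consider the $(b/\sqrt2,\,b)$-scan, with the views in the order $1,2,3,4$. For every $\alpha>0$, the sweep matrix has a real eigenvalue greater than $1$.
\end{theorem}

The proof is in Appendix~\ref{app:fine}. Divergence is also not confined to scans with few views, or to scans that fail to determine the image.

\begin{corollary}\label{cor:add}
Let $n\ge3$ be odd. Any scan of the $n\times n$ grid can be enlarged by finitely many parallel-beam views so that the following holds. For every constant $\alpha>0$ and every starting point, the expected iterates of randomized SART are unbounded for almost every image.
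\end{corollary}

\noindent\textbf{Proof:} For the scan in Theorem~\ref{thm:main}, the matrix $E_1+\dots+E_4$ acts on $Z$ as $G$, so it has a negative eigenvalue. Add sufficiently many copies of these four views. By continuity of eigenvalues, $\bar E=\avg_iE_i$ then has an eigenvalue with negative real part. This persists if the copies are made distinct by small rotations. Finally, $\mathbb E[e_t]=(I-\alpha\bar E)^te_0$, and $I-\alpha\bar E$ has spectral radius greater than $1$.\hfill$\square$

\subsection{SART with shared learning rates}

The remedy of \citet{chen2021} is to give all nodes one learning rate vector, maintained by the running maximum of AMSGrad~\citep{reddi2018}. Algorithm~\ref{alg:shared} is its counterpart for SART.

\begin{algorithm}[h]
\caption{SART with shared learning rates, iteration $t$}\label{alg:shared}
\begin{algorithmic}[1]
\STATE \textbf{Input:} stepsize $\alpha$, image $x_t$, view $i$, vector $\hat v_{t-1}$ (with $\hat v_{-1}=0$)
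\STATE $\hat v_t\leftarrow\max(\hat v_{t-1},v_i)$
\STATE $x_{t+1}\leftarrow x_t-\alpha\,\nabla f_i(x_t)/\hat v_t$
\end{algorithmic}
\end{algorithm}

After one sweep, $\hat v_t$ equals $\max_iv_i$ and stays fixed. From then on the method belongs to the class treated by \citet{censor2002} and \citet{jiang2003b}. The next lemma is therefore known, and we include its short proof.

\begin{lemma}\label{lem:shared}
Run in sweeps with a constant $\alpha\in(0,2)$, Algorithm~\ref{alg:shared} converges to a solution of $Ax=y$.
\end{lemma}

\noindent\textbf{Proof:} Let $\hat V=\diag(\max_iv_i)$. After the first sweep, \eqref{eq:psd} gives, for every solution $x^*$,
\[
\|e_{t+1}\|_{\hat V}^2\le\|e_t\|_{\hat V}^2-\alpha(2-\alpha)\,e_t^\top H_ie_t,\qquad
\|x_{t+1}-x_t\|_{\hat V}^2\le\alpha^2e_t^\top H_ie_t .
\]
So the iterates are bounded, and both the steps and the residuals of the visited views tend to zero. Every cluster point is thus a solution. Taking it as $x^*$ in the first inequality proves convergence.\hfill$\square$

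\vspace{0.1in}
One might hope that learning rates which are merely close to each other would be enough. They are not, however small the disagreement.

\begin{theorem}\label{thm:iff}
Let $d\ge3$. Fix positive vectors $v_1,\dots,v_N\in\mathbb R^d$ and an order of the views. If the $v_i$ are all proportional, then SART with a constant $\alpha\in(0,2)$ converges to a solution on every system with these column sums. Otherwise, there is a system with these column sums whose sweep matrix has a real eigenvalue greater than $1$ for every $\alpha>0$.
\end{theorem}

The proof is in Appendix~\ref{app:iff}. A guarantee for unequal learning rates must therefore involve some further property of the system. We give such a guarantee next.

\section{Convergence of SART}

Let $\bar v=\avg_iv_i$, $\bar V=\diag(\bar v)$ and $\bar H=\avg_iH_i$. Define
\[
\rho=\min_{j}\frac{1}{(\bar v)_j\cdot\avg_i\,1/(v_i)_j},\qquad
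\sigma=\lambda_{\min}(\bar V^{-1}\bar H),\qquad
\Gamma=\max_{i,j}\frac{(\bar v)_j}{(v_i)_j}.
\]
Here $\rho\in(0,1]$ is the ratio of the harmonic mean to the arithmetic mean of the divisors, at the worst pixel. It equals $1$ exactly when the $v_i$ coincide. The number $\sigma\in[0,1]$ measures the conditioning: fully simultaneous SART with unit stepsize has contraction factor $1-\sigma$.

\begin{theorem}\label{thm:rate}
Suppose that $\rho+\sigma>1$, so that $\tau=\sqrt{\frac{(1-\rho)(1-\sigma)}{\rho\sigma}}<1$.
\begin{enumerate}
\item[(a)] For $0<\alpha<2(1-\tau)/\Gamma$, randomized SART satisfies
\[
\mathbb E\|x_t-x^*\|_{\bar V}^2\le\Big(1-\alpha\sigma\big(2(1-\tau)-\alpha\Gamma\big)\Big)^t\,\|x_0-x^*\|_{\bar V}^2 .
\]
\item[(b)] For every sufficiently small constant $\alpha>0$, SART run in sweeps converges linearly to $x^*$, whatever the orders of the views.
\end{enumerate}
Conversely, for all $\rho,\sigma\in(0,1)$ with $\rho+\sigma\le1$, there is a system with these parameters and a starting point from which SART does not approach the unique solution under any choice of views and stepsizes.
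\end{theorem}

Non-consensus enters the bound in two places. The quantity $\tau$ is the fraction of the expected descent that it can cancel, while $\Gamma$ only limits the stepsize. If the $v_i$ coincide, then $\tau=0$ and $\Gamma=1$, and we recover the usual factor $1-\alpha(2-\alpha)\sigma$. Multiplying $(A_i,y_i)$ by a positive constant does not change SART, so the theorem may be applied after any such rescaling of the views. The tolerable relative disagreement is of order $\sqrt\sigma$, as the following special case shows.

\begin{corollary}
If $\sigma>0$ and $|(v_i)_j/(\bar v)_j-1|\le\sqrt\sigma/5$ for all $i,j$, then randomized SART with $\alpha=1$ satisfies
\[
\mathbb E\|x_t-x^*\|_{\bar V}^2\le(1-\sigma/4)^t\,\|x_0-x^*\|_{\bar V}^2 .
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:rate}.

\section{A Worked Example}

The smallest case of Theorem~\ref{thm:main} can be checked by hand. Take $n=3$ and $b=17/9$. The oblique rays are about $1.34$ pixels apart. Using this spacing in views 1 and 2 leaves $A$ unchanged, so the scan comes from one detector with three bins, rotated in steps of $45^\circ$.

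The twelve equations determine the nine pixels. Indeed, the kernel of $A$ splits into images that are odd and even under reflection through the origin. The odd images form $Z$, on which $A$ is injective. For an even image in the kernel, the central rays force every outer pixel to equal $-\frac12$ times the central pixel, and an outer column then forces the value $0$.

Let $\alpha=1$, use the order $1,2,3,4$, and set
\[
z=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},\qquad
x^*=2\cdot\one-z=\begin{pmatrix}2&1&3\\3&2&1\\1&3&2\end{pmatrix},\qquad x_0=0,
\]
with $p$ increasing to the right and $q$ increasing upward. After views 1 and 2, the error is $z$.

The upper ray of view 3 crosses the pixels $(1,0)$, $(0,1)$ and $(1,1)$ with lengths in the ratio $1:1:8$. Its mean error is $(1+1-8)/10=-3/5$, so SART raises all three pixels by $3/5$. Two of them were already too large. Their errors become $8/5$, and that of the corner becomes $-2/5$. The lower ray does the opposite, and view 4 changes nothing. In the next sweep, views 1 and 2 subtract $\frac25(p+q)$, which leaves the error $\frac65z$. Each sweep therefore multiplies the error by exactly $6/5$, and fifty sweeps multiply it by more than $9000$.

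As in the example of \citet{chen2021}, two light contributions outvote one heavy contribution once normalization has removed the weights. By Lemma~\ref{lem:shared}, Algorithm~\ref{alg:shared} recovers $x^*$ from the same data.

\section{Conclusion}

We have shown that SART need not converge on consistent tomographic data, for any constant stepsize. The cause is the non-consensus of its learning rates across views. Proportional column sums are the only ones that are safe for all systems, and $\rho+\sigma>1$ is the exact condition on these two parameters for a convergence guarantee. Our counterexamples concern the unconstrained iteration on specially chosen scans, and the growth can be slow on large grids. They do not decide the stability of a particular clinical geometry, for which $\sigma$ may also be too small for Theorem~\ref{thm:rate} to apply. Sharing the learning rates guarantees convergence on all consistent systems, at the cost of storing one extra image.

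\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:fine}}\label{app:fine}

We begin with a test for instability that does not depend on the stepsize.

\begin{lemma}\label{lem:sign}
Let $P_1,P_2$ be linear maps on a finite-dimensional real space $\mathcal S$. Define $\mathcal G$ on $P_1\mathcal S\times P_2\mathcal S$ by $\mathcal G(u,w)=(P_1(u+w),P_2(u+w))$. If $\det\mathcal G<0$, then $(I-\alpha P_2)(I-\alpha P_1)$ has a real eigenvalue greater than $1$ for every $\alpha>0$.
\end{lemma}

\noindent\textbf{Proof:} Let $\mathcal T(u,w)=(u',w')$, where $u'=u-\alpha P_1(u+w)$ and $w'=w-\alpha P_2(u'+w)$. Then
\[
u'+w'=(I-\alpha P_2)(I-\alpha P_1)(u+w).
\]
With the nilpotent map $\mathcal L(u,w)=(0,P_2u)$, we have $(I+\alpha\mathcal L)(I-\mathcal T)=\alpha\mathcal G$. Hence $\det(I-\mathcal T)<0$. Since $\det(\mu I-\mathcal T)>0$ for large $\mu$, the map $\mathcal T$ has a real eigenvalue $\mu>1$. Its eigenvector $(u,w)$ satisfies $u+w\ne0$ because $\mathcal G$ is invertible. Then $u+w$ is the required eigenvector.\hfill$\square$

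\vspace{0.1in}
Below, $c$, $C$ and the constants implicit in $O(\cdot)$ are positive and absolute, and may change from line to line.

\vspace{0.05in}
\textit{Step 1: reduction to a determinant.} The spacing $a=b/\sqrt2$ is irrational and less than $1$. So every row and column of pixels contains a ray, and no ray lies on a grid line. Hence $E_1$ and $E_2$ are again the averages over $q$ and over $p$.

Let $\mathcal S$ be the space of images with $e(-p,-q)=-e(p,q)$ and $e(q,p)=e(p,q)$. Such an image satisfies $e(-q,-p)=-e(p,q)$, so it sums to zero on each line $p-q=\text{const}$. Thus $E_4=0$ on $\mathcal S$. Also $E_2E_1=0$ on $\mathcal S$, and $U=E_1+E_2$ is the orthogonal projection of $\mathcal S$ onto $\{u_g:g\text{ odd}\}$. The space $\mathcal S$ is invariant under $E_3$, and a sweep acts on it as $(I-\alpha E_3)(I-\alpha U)$.

The matrix $E_3=V_3^{-1}H_3$ is diagonalizable with nonnegative eigenvalues. Hence its restriction $E'$ to $E_3\mathcal S$ has positive determinant, and $Q=(E')^{-1}E_3$ projects $\mathcal S$ onto the range of $E_3$ along its kernel. Define $M$ on odd functions by $u_{Mg}=UQu_g$. For $P_1=U$ and $P_2=E_3$, the Schur complement formula gives $\det\mathcal G=\det E'\cdot\det(I-M)$. By Lemma~\ref{lem:sign}, it suffices to prove that $\det(I-M)<0$.

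Let $R$ be the orthogonal projection that averages over each diagonal. Then $Q=QR$ and $Ru_g=\phi(p+q)$, with $\phi$ as in~\eqref{eq:phi}. Write $M=M_0+M_1$, where $u_{M_0g}=URu_g$. Since $\langle u_{g'},u_g\rangle=2n\langle g',g\rangle$, the map $M_0$ is symmetric, and
\begin{equation}\label{eq:M1}
\langle g',M_1g\rangle=-\frac1{2n}\big\langle Ru_{g'},(I-Q)Ru_g\big\rangle .
\end{equation}

\textit{Step 2: the spectrum of $M_0$.} Let $F(p)=\sum_{p'>p}g(p')$. From $(M_0g)(p)=\frac1n\sum_q\phi(p+q)$, we get for $-K\le p<K$
\[
(M_0g)(p+1)-(M_0g)(p)=\frac{\phi(p+1+K)-\phi(p-K)}n=\frac{2F(p)}{(K-p)(K+p+1)} .
\]
Take $g(p)=p^j$ with $j$ odd and $j\le 2K-1$. These monomials form a basis of the odd functions. Then $F$ is a polynomial with leading term $-p^{j+1}/(j+1)$ that vanishes at $K$ and at $-K-1$. So $M_0g$ is an odd polynomial with leading term $\frac2{j(j+1)}p^j$. Thus $M_0$ fixes the ramp $\ell(p)=p$, and its other eigenvalues lie in $[0,1/6]$.

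\vspace{0.05in}
\textit{Step 3: a formula for $M_1$.} Fix $0\le r<(n-1)/4$. By~\eqref{eq:hat}, the rays $3r+1,3r+2,3r+3$ of view 3 meet only the diagonals $4r+1,\dots,4r+4$, and no other ray meets these diagonals. The weights, divided by $\sqrt2$, form the matrix
\[
B=\frac13\begin{pmatrix}2+t_1&1-t_1&0&0\\0&1+t_2&2-t_2&0\\0&0&t_3&3-t_3\end{pmatrix},
\qquad t_h=\frac{3(3r+h)}{5n}\in\Big(0,\frac9{20}\Big).
\]
The kernel of $B$ is spanned by
\[
\xi_r=\Big(\frac{1-t_1}{2+t_1},\ -1,\ \frac{1+t_2}{2-t_2},\ -\frac{t_3(1+t_2)}{(2-t_2)(3-t_3)}\Big).
\]
Let $\zeta_r=(B^\top\one)\odot\xi_r$. Both vectors are bounded, and $\zeta_r^\top\one=\one^\top B\xi_r=0$. The entries of $\zeta_r\odot\xi_r$ are nonnegative and the second is at least $2/3$. So $\chi_r=\zeta_r^\top\xi_r$ lies in $[2/3,C]$.

Write $m$ and $\phi$ also for the vectors of their values on these four diagonals. On this group, $E_3$ acts as
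\[
\phi\mapsto\diag(B^\top\one)^{-1}B^\top\diag(Bm)^{-1}B(m\odot\phi).
\]
Its range is $\zeta_r^\perp$ and its kernel is spanned by $\xi_r/m$. Therefore
\[
(I-Q)\phi=\mu_r(\zeta_r^\top\phi)\,\frac{\xi_r}m,\qquad \mu_r=\frac1{\zeta_r^\top(\xi_r/m)} .
\]
The number $\chi_r\mu_r$ is a weighted harmonic mean of the four values $m_k$. Hence $\mu_r=(n-4r+O(1))/\chi_r$, and $\mu_r\le Cm_k$ for each $k$ in the group. The negative diagonals contribute as much to~\eqref{eq:M1} as the positive ones. So, with $\phi'$ associated with $g'$,
\begin{equation}\label{eq:groups}
\langle g',M_1g\rangle=-\frac1n\sum_r\mu_r\,(\xi_r^\top\phi')\,(\zeta_r^\top\phi).
\end{equation}

\textit{Step 4: $M_1$ is small.} Hardy's inequality states that $\sum_k\big(\frac1k\sum_{h\le k}a_h\big)^2\le4\sum_ha_h^2$. Applied to~\eqref{eq:phi}, it gives $\sum_{k\ge1}\phi(k)^2\le16\|g\|^2$, and likewise for $\phi'$. Equation~\eqref{eq:phi} also gives
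\[
m_k\big(\phi(k+1)-\phi(k)\big)=\phi(k+1)-2g(k-K).
\]
Since $\zeta_r^\top\one=0$, we have $\mu_r|\zeta_r^\top\phi|\le C\sum_{k=4r+1}^{4r+3}m_k|\phi(k+1)-\phi(k)|$. It follows that $\sum_r(\mu_r\zeta_r^\top\phi)^2\le C\|g\|^2$ and $\sum_r(\xi_r^\top\phi')^2\le C\|g'\|^2$. By~\eqref{eq:groups} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:small}
\|M_1\|\le C/n .
\end{equation}

\textit{Step 5: $M_1$ amplifies the ramp.} Take $g=g'=\ell$, so that $\phi(k)=k$. Put $s=4r/n$ and $t=9s/20$, so that $t_h=t+O(1/n)$. Substituting $t$ for each $t_h$ gives
\[
\xi_r^\top\one=-\frac{2t(1-t)(1-2t)}{(4-t^2)(3-t)}+O(1/n),\qquad
\zeta_r^\top\phi=\zeta_r^\top(-1,0,1,2)=\frac{t(1-t)}{2-t}+O(1/n).
\]
Also $\xi_r^\top\phi=ns\,\xi_r^\top\one+O(1)$. Hence
\[
-\mu_r(\xi_r^\top\phi)(\zeta_r^\top\phi)=\frac{n^2s(1-s)}{\chi_r}\cdot\frac{2t^2(1-t)^2(1-2t)}{(4-t^2)(3-t)(2-t)}+O(n).
\]
The main term is nonnegative because $t<1/2$, and it is at least $cn^2$ when $\frac14\le s\le\frac34$. Summing over $r$ gives $\langle\ell,M_1\ell\rangle\ge cn^2$ for large $n$. Since $\|\ell\|^2\le n^3$, the unit vector $\hat\ell=\ell/\|\ell\|$ satisfies $\langle\hat\ell,M_1\hat\ell\rangle\ge c/n$.

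Finally, write $I-M$ in blocks with respect to $\hat\ell$ and $\hat\ell^\perp$. By Step 2 and~\eqref{eq:small}, the block on $\hat\ell^\perp$ is within $1/2$ of the identity for large $n$. So it has positive determinant and an inverse of norm at most $2$. The off-diagonal blocks have norm $O(1/n)$. The Schur complement is thus $-\langle\hat\ell,M_1\hat\ell\rangle+O(n^{-2})$, which is negative for large $n$. Hence $\det(I-M)<0$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

Rescaling a view does not change SART, so we may assume that each $v_i$ is a probability vector. If the $v_i$ are all equal, then SART coincides with Algorithm~\ref{alg:shared}, and Lemma~\ref{lem:shared} applies.

Otherwise, label two views so that $v_1\ne v_2$ and view 1 is visited before view 2. For $i=1,2$, the covariance
\[
C_i(x,x')=x^\top(V_i-v_iv_i^\top)x'
\]
is an inner product on $\mathcal S=\mathbb R^d/\operatorname{span}(\one)$. These inner products are not proportional. If they were, then comparing off-diagonal entries would show that the ratios $r_j=(v_2)_j/(v_1)_j$ have the same product $r_jr_{j'}$ for all $j\ne j'$. Since $d\ge3$, all the $r_j$ would be equal, and so $v_1=v_2$.

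By simultaneous diagonalization, there are $C_1$-orthonormal vectors $h,h'$ with
\[
C_2(h,h')=0,\qquad C_2(h,h)=\beta>0,\qquad C_2(h',h')=\kappa\beta,\qquad \kappa>1 .
\]
Fix $\theta\in(1,\kappa)$, and let $g_1=h+\theta h'$ and $g_2=h+h'$. Choose the representative of $g_i$ with $v_i^\top g_i=0$. For $i=1,2$, give view $i$ the two rows $\frac12v_i\odot(\one\pm\varepsilon g_i)$, where $\varepsilon>0$ is small enough to make them positive. Give every other view the single row $v_i$. The column sums are then as required.

For $i=1,2$, both rows sum to $1/2$, and we find
\[
E_ix=(v_i^\top x)\one+\varepsilon^2C_i(g_i,x)\,g_i .
\]
For the other views, $E_ix=(v_i^\top x)\one$, which is zero in $\mathcal S$. Apply Lemma~\ref{lem:sign} to the maps that $E_1$ and $E_2$ induce on $\mathcal S$. The matrix of $\mathcal G$ has entries $\varepsilon^2C_i(g_i,g_j)$, so
\[
\det\mathcal G=\varepsilon^4\beta\big[(1+\theta^2)(1+\kappa)-(1+\theta)(1+\kappa\theta)\big]=\varepsilon^4\beta(\theta-1)(\theta-\kappa)<0 .
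\]
The sweep thus has a real eigenvalue greater than $1$ on $\mathcal S$, and hence on $\mathbb R^d$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:rate} and its corollary}\label{app:rate}

Let $\bar E=\avg_iE_i$. The main step is to bound the descent lost to non-consensus.

\begin{lemma}\label{lem:descent}
If $\sigma>0$, then $e^\top\bar V\bar Ee\ge(1-\tau)\,e^\top\bar He$ for all $e$.
\end{lemma}

\noindent\textbf{Proof:} Let $\|e\|_{\bar V}=1$ and $h=e^\top\bar He\in[\sigma,1]$. Since $V_iE_i=H_i$ and $\avg_i(\bar V-V_i)=0$,
\begin{equation}\label{eq:split}
e^\top\bar V\bar Ee-h=\avg_i\ e^\top(\bar V-V_i)(E_ie-he).
\end{equation}
We have, entrywise,
\begin{equation}\label{eq:chi}
\avg_i\frac{(\bar v-v_i)^2}{v_i}=\bar v\odot\Big(\bar v\odot\avg_i\frac{\one}{v_i}-\one\Big)\le\frac{1-\rho}\rho\,\bar v .
\end{equation}
Hence $\avg_i\|(\bar V-V_i)e\|_{V_i^{-1}}^2\le(1-\rho)/\rho$. Next, \eqref{eq:psd} gives $\|E_ie\|_{V_i}^2\le e^\top H_ie$, so
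\[
\avg_i\|E_ie-he\|_{V_i}^2\le h-2h^2+h^2=h(1-h)\le\frac{1-\sigma}\sigma\,h^2 .
\]
By the Cauchy--Schwarz inequality, the right side of~\eqref{eq:split} is at most $\tau h$ in absolute value.\hfill$\square$

\vspace{0.1in}
For (a), note that $\|E_ie\|_{\bar V}^2\le\Gamma\|E_ie\|_{V_i}^2\le\Gamma\,e^\top H_ie$. Lemma~\ref{lem:descent} then gives
\[
\avg_i\|(I-\alpha E_i)e\|_{\bar V}^2\le\|e\|_{\bar V}^2-\alpha\big(2(1-\tau)-\alpha\Gamma\big)\,e^\top\bar He .
\]
Use $e^\top\bar He\ge\sigma\|e\|_{\bar V}^2$ and iterate.

For (b), the sweep matrix equals $I-\alpha N\bar E+O(\alpha^2)$, where the implicit constant depends on the system but is uniform over the finitely many orders. By Lemma~\ref{lem:descent}, its squared $\bar V$-norm is at most $1-2\alpha N(1-\tau)\sigma+O(\alpha^2)$. This is less than $1$ for small $\alpha$.

For the converse, let $s=\sqrt{1-\rho}$ and $r=\sqrt\sigma$, and take the two views
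\[
A_\pm=\begin{pmatrix}1\pm s&1\mp s&0&0\\[2pt]0&0&\frac{1+r}2&\frac{1-r}2\\[2pt]0&0&\frac{1-r}2&\frac{1+r}2\end{pmatrix}.
\]
Here $\bar v=\one$, and the smallest harmonic mean of the divisors is $1-s^2=\rho$. The eigenvalues of $\bar H$ are $1,s^2,1,r^2$. The smallest is $\sigma$, because $\sigma\le1-\rho$. In particular, the solution is unique. However, every SART step changes the first two pixels by the same amount. If their difference is wrong in $x_0$, it is never corrected. This proves Theorem~\ref{thm:rate}.

Under the hypothesis of the corollary, $v_i\ge\frac45\bar v$, so $\Gamma\le5/4$. The identity in~\eqref{eq:chi} gives $(1-\rho)/\rho\le\frac54\cdot\frac\sigma{25}=\frac\sigma{20}$. Hence $\tau\le1/\sqrt{20}<1/4$, which implies $\rho+\sigma>1$ and $2(1-\tau)-\Gamma\ge1/4$. Part (a) with $\alpha=1$ now gives the claim.\hfill$\square$

\end{document}
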